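# Sharp Limits for Multi-Round Distributed Learning with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel regression is known to attain the optimal rate $N^{-2r/(2r+\gamma)}$ on up to about $N^{(2r+\gamma-1)/(2r+\gamma)}$ machines. Unlabeled data and repeated communication have both been proposed as ways to go further. We determine what they can achieve in the non-attainable case $r<1/2$, $2r+\gamma\ge1$. Suppose that each of $m$ machines holds $n^*$ inputs and sends $B$ bits per round, with $B$ at least the model size. For any number of rounds between a power of $\log N$ and $N^{o(1)}$, the worst-case minimax risk is
$$N^{-\frac{2r}{2r+\gamma}}+\min\{(n^*)^{-2r},\,(mB)^{-r/\gamma}\}$$
up to a factor $N^{o(1)}$. The lower bound holds for arbitrary messages and arbitrary predictors. It rests on a polynomial lower bound on the number of rounds for least squares with i.i.d. Gaussian data, which holds even when the communication is nearly quadratic in the dimension.

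## 1 Introduction

Kernel ridge regression has optimal statistical guarantees [2], but it is expensive on large samples. Divide-and-conquer spreads the sample over $m$ machines [3, 4], and random features turn each local estimator into a short vector [6]. Li, Liu and Wang [1] studied this combination in the non-attainable case, where the target may lie outside the reproducing kernel Hilbert space. Like Lin and Cevher [5], they reached the condition
$$m\lesssim N^{\frac{2r+\gamma-1}{2r+\gamma}},\tag{1}$$
where $r$ measures regularity and $\gamma$ measures capacity.

Following [7], they used unlabeled data to allow more machines, and they named further communication as a direction for future work. The multi-round analyses in [8, 9] do not pass (1) either. This raises a question about the learning problem itself. *Can any interactive protocol overcome (1), and how much unlabeled data or communication does it need?*

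### 1.1 Our Contributions

- **The minimax exponent.** With $N^{o(1)}$ rounds, the centralized exponent is attainable in exactly two situations. Either one machine has enough inputs to estimate the covariance, or the machines together send as many bits as the covariance matrix has entries.
- **Partitions and unlabeled data.** With model-sized messages and no unlabeled data, every such protocol fails when
$$\frac{2r+\gamma-1}{2r+\gamma}<\log_N m<\frac{\gamma}{2r+\gamma}.\tag{2}$$
This window is nonempty precisely when $r<1/2$. Inside it, about $N^{1/(2r+\gamma)}$ inputs per machine are necessary and sufficient.
- **Technical challenge.** All machines sample the same population, so every message can depend on every part of the unknown parameter. A direct Fisher-information argument loses a polynomial factor in each round. We instead extend the transcript until it lists the directions in which its own likelihood is sensitive. Rounds can then be removed at a small additive cost each.

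## 2 Distributed Learning with Random Features

### 2.1 Regression with Random Features

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with regression function $f_\rho$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. A known feature map $\psi$ and a probability measure $p$ on $\Omega$ define the kernel
$$K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,dp(\omega).$$
Write $L$ for its integral operator. Independent $\omega_1,\dots,\omega_M\sim p$ give the features $\phi_M(x)=M^{-1/2}(\psi(x,\omega_i))_{i\le M}$, whose integral operator is $L_M$.

### 2.2 Interactive Protocols

Each of $m$ machines holds $n=N/m$ labeled examples and $n^*-n$ unlabeled inputs, all independent. A protocol has $t$ rounds. In each round, all machines simultaneously send $B\ge1$ bits each.

A message may be any measurable function of the sender's data, all earlier messages, and shared randomness. Thus local computation and broadcasts from the server are free, and data may be reused. From the messages and the shared randomness, the server outputs an arbitrary function $\hat f$.

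## 3 Theoretical Assessment

### 3.1 Assumptions

**Assumption 1 (boundedness and moments).** The map $\psi$ is continuous, $|\psi|\le1$, and $\mathbb E[|y|^k\mid x]\le k!/2$ for all integers $k\ge2$.

**Assumption 2 (capacity and compatibility).** For some $\gamma\in(0,1]$ and all $s>0$,
$$\mathcal N_\infty(s):=\sup_\omega\|(L+s)^{-1/2}\psi(\cdot,\omega)\|_\rho^2\le s^{-\gamma}.$$

**Assumption 3 (regularity).** $f_\rho=L^rg$ with $\|g\|_\rho\le1$.

Assumption 2 implies the usual bound $\operatorname{Tr}(L(L+s)^{-1})\le s^{-\gamma}$. It is the most favorable case $\alpha=\gamma$ of the compatibility assumption in [1], so our lower bound also covers every $\alpha\ge\gamma$.

Let $\mathcal R=\inf\sup_\rho\mathbb E\|\hat f-f_\rho\|_\rho^2$. The infimum is over protocols, and the supremum is over distributions satisfying Assumptions 1–3. Throughout we assume $2r+\gamma\ge1$ and put
$$\lambda=N^{-\frac1{2r+\gamma}},\qquad \mu=\lambda\vee\min\Big\{\frac1{n^*},\,(mB)^{-\frac1{2\gamma}}\Big\}.$$
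The centralized rate is $\lambda^{2r}$, and the model size is $\lambda^{-\gamma}$.

### 3.2 Rates Attained by Preconditioning

**Theorem 1.** Let $0<r\le1/2$ and $B\ge\lambda^{-\gamma}$. There is a constant $C$ such that, for every feature map, all large $N$ and all $t\ge\log^CN$,
$$\mathcal R\le\mu^{2r}\log^CN .$$

This bound combines known preconditioners [8, 10, 11]. Our main result is that no protocol does polynomially better without polynomially many rounds.

### 3.3 Sharp Results in the Non-attainable Case

**Theorem 2.** There is one fixed feature map with the following property. For all $r,\gamma\in(0,1]$ with $2r+\gamma\ge1$ and every $\varepsilon>0$, there is $c>0$ such that, for all large $N$, all $m,n^*,B$ and all $t\le N^c$,
$$\mathcal R\ge N^{-\varepsilon}\mu^{2r}.$$

**Corollary 1.** For this feature map, let $r\le1/2$, $B\ge\lambda^{-\gamma}$ and $\log^CN\le t\le N^{o(1)}$. Then $\mathcal R=\mu^{2r}N^{o(1)}$. In particular, the centralized exponent is attainable if and only if
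$$n^*\ge N^{\frac1{2r+\gamma}-o(1)}\qquad\text{or}\qquad mB\ge N^{\frac{2\gamma}{2r+\gamma}-o(1)}.$$

Taking $n^*=N/m$ and $B=\lambda^{-\gamma}N^{o(1)}$ gives the window (2).

**Remark 1.** Let $r=3/8$, $\gamma=1/2$, $m=N^{3/10}$ and $B=N^{2/5+o(1)}$, with no unlabeled data. The minimax risk is $N^{-21/40+o(1)}$, whereas the centralized rate is $N^{-3/5}$.

Theorem 4 of [1], with $\alpha=1/2$, asserts the centralized rate in this example. It therefore cannot hold as stated for all $\alpha<1$. Its proof uses $\mathcal N_\infty$, a supremum over features, to bound a supremum over inputs. For $\alpha=1$, its requirement at the largest permitted $m$ is $n^*\gtrsim1/\lambda$, which agrees with Corollary 1.

### 3.4 Rounds for Gaussian Least Squares

Theorem 2 follows from a result about ordinary linear regression.

**Theorem 3.** For every $\delta\in(0,1/4]$ there is $c_0>0$ such that the following holds for each fixed $c\in(0,c_0]$ and all large $d$. Put $T=\lfloor d^c\rfloor$. Consider any protocol with at most $d^{1-\delta}$ examples per machine and
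$$mBt\le d^{2-\delta},\qquad t\le\delta T/20 .$$
Then there is a centered Gaussian distribution of $(x,y)\in\mathbb R^{dT}\times\mathbb R$ with
$$\mathbb Ey^2=1,\qquad (9T^4)^{-1}I\preceq\mathbb Exx^\top\preceq17I,$$
on which the expected excess risk exceeds $10^{-4}T^{-6}$.

**Remark 2.** Pooled least squares beats this accuracy with $dT^8$ examples. In terms of a bound $\kappa$ on the condition number, the theorem requires $\Omega_\delta(\kappa^{1/4})$ rounds. Accelerated gradient descent uses $O(\sqrt\kappa\log\kappa)$ rounds.

## 4 Compared with Related Work

### 4.1 Distributed Nonparametric Estimation

The works [1, 3–5, 7–9] analyze particular algorithms. Lower bounds for arbitrary messages are known in the Gaussian sequence model and for regression with a known design [12–14]. There, model-sized messages suffice. The additional term in Theorem 2 is caused by the unknown design.

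### 4.2 Round Complexity

Arjevani and Shamir [15] proved multi-round bounds for adversarial local objectives and a restricted class of updates, and an unrestricted bound for one round. Lee, Lin, Ma and Yang [16] treated random partitions for a class of first-order methods. Braverman et al. [17] proved lower bounds for matrix-vector queries. Theorem 3 allows i.i.d. data, arbitrary messages and polynomially many rounds at the same time. We know of no earlier lower bound that does so.

### 4.3 Proof Techniques

Our hard instance is a linear version of pointer chasing [18]. Bounds on the Fisher information of short messages appear in [19]. Lemma 1 uses an entropy identity familiar from stochastic localization [20]. Refining a transcript until it resembles a list of queries is in the spirit of lifting theorems [21].

The new ingredient is the recursion in Section A.3, where each auxiliary message has either fewer senders or less Fisher information than its parent.

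## 5 Conclusion

In the non-attainable case, condition (1) marks a barrier for every protocol with model-sized messages and $N^{o(1)}$ rounds. Corollary 1 gives the amount of unlabeled data or communication that removes it.

Our bounds are sharp in the exponent, and the lower bound uses a constructed kernel. We have not determined the exact dependence on a polynomial number of rounds, or the rate when $2r+\gamma<1$.

## Appendix A. Proofs

We write $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. For $Q\succeq0$, the matrix $Q\wedge s$ is obtained by capping the eigenvalues at $s$. Entropy $H$ is measured in nats.

Constants may depend on the fixed exponents, and $d$ is large. A quantity is *negligible* if it is smaller than every negative power of $d$. The standard inequalities (P1)–(P3) are stated in Section A.6.

### A.1 The Chain Problem, Stages and Scores

Put $h=\lceil16/\delta\rceil$, $c_0=\delta/(700(h+3))$, and
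$$\sigma=T^{-4},\quad \eta=T^{-32},\quad \Lambda=T^{150},\quad \theta=d^{-\delta/2},\quad n_0=\lfloor d^{1-\delta}\rfloor .$$
Then
$$(2\Lambda)^{h+3}\le d^{\delta/4},\qquad n_0/d\le\theta^2.\tag{3}$$

The *links* $\mathbf A=(A_1,\dots,A_T)$ are independent $d\times d$ matrices with independent $N(0,1/d)$ entries. Fix a unit vector $u_0$, and put $u_l=A_lu_{l-1}$. Fix also matrices $G_{j,l}\in\mathbb R^{d\times n_0}$ with $\|G_{j,l}\|\le3\sqrt d$. With independent standard Brownian motions $\xi_j$, define the *paths*
$$X_j(\tau)=(A_lG_{j,l})_{l\le T}+\sigma\xi_j(\tau),\qquad 0\le\tau\le1 .$$
Machine $j$ observes $X_j(1)$.

**Proposition 1.** Suppose that $m\le d^2$ machines run a deterministic protocol with $t$ rounds, where $t(h+1)<T$. Suppose that the message lengths are prescribed and total at most $2d^{2-\delta}$ bits. Then every $\hat v$ in the unit ball computed from the messages satisfies
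$$\mathbb E|\langle\hat v,u_T\rangle|\le T^{-4}.$$

Sections A.1–A.4 prove this proposition.

Let $\mathcal E$ be the event that $\|A_l\|\le3$ for all $l$, all products of consecutive links have norm at most $3T$, and $\|A_T\cdots A_1\|_F^2/d\in[1/2,2]$. By (P3), for a fixed matrix $M$ and outside a negligible event,
$$\|A_lM\|\le(1+d^{-1/4})\|M\|+\frac{\|M\|_F}{\sqrt d},\qquad \Big|\frac{\|A_lM\|_F}{\|M\|_F}-1\Big|\le2d^{-1/4}.$$
Since $T\le d^{1/8}$, iterating these bounds shows that $\mathbb P(\mathcal E^c)$ is negligible. Note also that $\mathbb E\|u_T\|^2=1$.

**Definition 1.** A *stage with time $\tau$* extends a transcript $\mathcal T$ by one symbol $z_j$ per machine, from a finite alphabet. Given the links, the paths and $\mathcal T$, the symbols are independent with laws $k_j(\cdot\mid X_j(\tau),\mathcal T)$. As a function of $X_j(\tau)$, each probability is either smooth and positive or identically zero.

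The *scores* of the stage are the $d\times d$ matrices
$$S_{j,l}=\tfrac1d\,\nabla_l\log k_j(z_j\mid X_j(\tau),\mathcal T)\,G_{j,l}^\top ,$$
where $\nabla_l$ is the gradient in the $l$-th block of $X_j(\tau)$. The *energy* of the stage is
$$\sum_{j,l}\mathbb E\|S_{j,l}\|_F^2\le\frac9d\sum_j\mathbb E\|\nabla\log k_j\|^2.\tag{4}$$

The scores have conditional mean zero. The row space of $S_{j,l}$ lies in the column space of $G_{j,l}$.

Let $S_l(\mathcal T)$ be the sum of the scores at link $l$ over all machines and all stages of $\mathcal T$. With the Brownian motions held fixed,
$$\nabla_{A_l}\log\mathbb P(\mathcal T\mid\mathbf A,\xi)=d\,S_l(\mathcal T).\tag{5}$$

The next lemma turns an arbitrary random symbol into a stage.

**Lemma 1.** Let $\mathcal T$ take finitely many values, with $\mathbb P(\mathcal T\mid\mathbf A,\xi)=\prod_j\ell_j$. Let $z_j$ be drawn from a law $q_j$ on a finite alphabet. Assume that $\ell_j\in[0,1]$ and $q_j$ are measurable functions of $\mathcal T$ and of the path $X_j$ on $[\tau_1,1]$. For each value of $\mathcal T$ and each $\tau<\tau_1$, put
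$$F_{j,z}(\tau,x)=\mathbb E[\ell_jq_j(z)\mid X_j(\tau)=x],\qquad F_j=\sum_zF_{j,z},\qquad k_j^\tau=F_{j,z}/F_j .$$
Let $\mathcal H_\tau$ be generated by $\mathbf A$, $\mathcal T$ and the paths up to time $\tau$. Given $\mathcal H_\tau$, the paths are independent, and $z_j$ has law $k_j^\tau(\cdot\mid X_j(\tau),\mathcal T)$. Moreover,
$$\int_0^{\tau_1}\mathbb E\|\nabla\log k_j^\tau\|^2\,d\tau\le\frac{2H(z_j)}{\sigma^2}.$$

*Proof.* The first claims follow from the product form and the Markov property. Each $F_{j,z}$ is a Gaussian convolution of a bounded nonnegative function. It is therefore smooth and positive, or identically zero.

Given $\mathbf A$, the processes $F_{j,z}(\tau,X_j(\tau))$ are martingales. By Itô's formula, the bounded process $\sum_zF_{j,z}\log(F_{j,z}/F_j)$ has drift
$$\frac{\sigma^2}2\Big(\sum_z\frac{\|\nabla F_{j,z}\|^2}{F_{j,z}}-\frac{\|\nabla F_j\|^2}{F_j}\Big)=\frac{\sigma^2}2\sum_zF_{j,z}\|\nabla\log k_j^\tau(z)\|^2 .$$
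Multiply by $\prod_{j'\ne j}\mathbb E[\ell_{j'}\mid\mathbf A]$, sum over the values of $\mathcal T$, and take expectations. The process becomes $-H(z_j\mid\mathcal H_\tau)$, which lies in $[-H(z_j),0]$. The drift becomes $\frac{\sigma^2}2\mathbb E\|\nabla\log k_j^\tau\|^2$. ∎

Let $Z_s$ denote the messages of round $s$. Apply Lemma 1 with $\mathcal T=Z_{<s}$ and $\tau_1=1$. Here $z_j$ is the next message of machine $j$, and $\ell_j$ indicates that its data are consistent with its earlier messages.

Summing over $j$ and $s$ and using (4), we find $\tau_0\in[1/2,1)$ at which the total energy is at most $\Lambda d^{1-\delta}$. From now on we integrate out the paths after $\tau_0$. The rounds of the protocol are then stages with time $\tau_0$.

All further stages exist only in the analysis. The protocol never reads them.

### A.2 Listing Sensitive Directions

**Lemma 2.** Let $\mathcal T$ consist of stages with times at least $\tau_1\ge1/4$. Let $Q_{j,l}\succeq0$ be $d\times d$ matrices that are functions of $\mathcal T$ and of $X_j$ on $[\tau_1,\tau_0]$. Suppose that each has range in a fixed subspace of dimension at most $D$, and that
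$$\|Q_{j,l}\|\le\varrho\eta^2,\qquad \sum_{j,l}\mathbb E\operatorname{Tr}Q_{j,l}\le q,\qquad d^{-20}\le q\le d^2,$$
where $\varrho=d^{11}$ or $\varrho<1$.

Then one can append a stage with time $\tau\in[\tau_1-T^{-2},\tau_1)$ and energy at most $T^{75}qD/d$. It lists at most $q/\eta^2$ vectors in expectation, each assigned to a link. Let $V_l$ be the span of those assigned to link $l$, and put $Q_l=\sum_jQ_{j,l}$.

(a) Let $b\perp V_l$ with $\|b\|\le1$. If $b$ is a function of $\mathbf A$ and of any further extension of the transcript by stages with times at most $\tau$, then $\mathbb E\,b^\top Q_lb\le2\eta$.

(b) If $\varrho<1$, then each machine takes part only with probability $\varrho$, and $\mathbb E\|P_{V_l}^\perp Q_lP_{V_l}^\perp\|\le4\eta$.

*Proof.* Define a random list $z_j$ as follows. For each $l$, include each eigenvector of $Q_{j,l}$ independently, with probability equal to its eigenvalue divided by $\varrho\eta^2$. Round it to a $d^{-10}$-net of the unit sphere of the fixed subspace, and label it by $l$. An item of the list has at most $J=T(3d^{10})^D$ possible values.

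Let $k_j^\tau$ be the law from Lemma 1. If $\varrho=d^{11}$, machine $j$ emits $\varrho$ independent draws from $k_j^\tau$. If $\varrho<1$, it tosses an independent coin with success probability $\varrho$ and emits one draw on success. The coins are recorded just before the stage and contribute no score. In both cases the expected number of vectors is at most $q/\eta^2$.

A list with mean length $a$ has entropy at most $a\log(eJ(1+1/a))$. This function is increasing and concave, so
$$\varrho\sum_jH(z_j)\le Cq\eta^{-2}D\log d .$$
Energy adds over conditionally independent draws. By (4) and Lemma 1, some $\tau$ in the stated interval gives energy at most
$$C\sigma^{-2}T^2\eta^{-2}(qD/d)\log d\le T^{75}qD/d .$$

Condition on $\mathcal H_\tau$, which does not include the new coins. Put $\bar Q_l=\mathbb E[Q_l\mid\mathcal H_\tau]$. Let $Y=\eta^2\sum vv^\top$, summed over the vectors listed for link $l$, and let $\bar Y$ be its conditional mean. Rounding gives
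$$\|\bar Y-\bar Q_l\|\le2d^{-10}\operatorname{Tr}\bar Q_l .$$
The matrix $Y$ is a sum of independent positive matrices of norm at most $2\eta^2$, one for each possible draw. By (P2), $\bar Y\preceq2Y+\eta I$ except with negligible conditional probability. Since $Y$ vanishes on $V_l^\perp$,
$$\mathbb E\|P_{V_l}^\perp\bar Q_lP_{V_l}^\perp\|\le2\eta.\tag{6}$$

In (a), the vector $b$ is independent of $Q_l$ given $\mathcal H_\tau$. Hence $\mathbb E\,b^\top Q_lb=\mathbb E\,b^\top\bar Q_lb$, and (6) applies.

In (b), the matrices $Q_{j,l}$, $j\le m$, are conditionally independent and have norm at most $\eta^2$. By (P2), $Q_l\preceq\frac32\bar Q_l+\frac\eta2I$ except with negligible probability. Combining this with (6) proves (b). ∎

### A.3 Estimates for the Scores

Consider one stage, and write $\mathbb E'$ for the expectation over its symbols alone. Define
$$Q^{\rm left}_{j,l}=\eta^{-2}\big(S_{j,l}S_{j,l}^\top\wedge\theta+\mathbb E'[S_{j,l}S_{j,l}^\top\wedge\theta]\big),$$
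$$Q^{\rm right}_{j,l}=\theta^{-1}\big(S_{j,l}^\top S_{j,l}+\mathbb E'[S_{j,l}^\top S_{j,l}]\big).$$
These matrices are functions of the transcript and of $X_j$ at the time of the stage.

**Lemma 3.** Outside a negligible event, for every $l$ and all $w,b$ in the unit ball,
$$\Big|w^\top\sum_jS_{j,l}\,b\Big|\le\eta+w^\top\sum_jQ^{\rm left}_{j,l}\,w+b^\top\sum_jQ^{\rm right}_{j,l}\,b .$$

*Proof.* Drop the index $l$. Put $\mathsf L=\sum_j(S_jS_j^\top\wedge\theta)$ and $\mathsf R=\sum_jS_j^\top S_j$. Split $S_j=S_j^++S_j^-$, where $S_j^+$ contains the singular values larger than $\sqrt\theta$. Since $\mathbb E'S_j=0$,
$$S_j=(S_j^+-\mathbb E'S_j^+)+\chi_j,\qquad \chi_j=S_j^--\mathbb E'S_j^- .$$

A singular component $s\,ef^\top$ of $S_j^+$ satisfies
$$2s\,|\langle w,e\rangle\langle f,b\rangle|\le\theta\langle w,e\rangle^2+\theta^{-1}s^2\langle f,b\rangle^2 .$$
Thus the terms $S_j^+-\mathbb E'S_j^+$ contribute at most
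$$\tfrac12w^\top(\mathsf L+\mathbb E'\mathsf L)w+\tfrac1{2\theta}b^\top(\mathsf R+\mathbb E'\mathsf R)b .$$

Next put $D_1=I+\eta^{-3}\mathbb E'\mathsf L$ and $D_2=I+\eta^{-3}\mathbb E'\mathsf R$. The matrices $D_1^{-1/2}\chi_jD_2^{-1/2}$ are conditionally independent and centered. Their norms are at most $2\sqrt\theta\le\eta^3$, and both of their total matrix variances are at most $\eta^3$. By (P1), their sum has norm at most $\eta$ outside a negligible event. Therefore
$$\Big|w^\top\sum_j\chi_jb\Big|\le\frac\eta2(w^\top D_1w+b^\top D_2b)\le\eta+\frac{w^\top\mathbb E'\mathsf Lw+b^\top\mathbb E'\mathsf Rb}{2\eta^2}.$$
Add the two bounds and use $\theta\le\eta^2$. ∎

Lemma 2 can control the two quadratic forms in Lemma 3, but the added stages have scores of their own. We therefore repeat the construction.

Say that a stage has *budget* $(\mathsf m,\mathsf e)$ if its energy is at most $\mathsf e$ and its expected number of active machines is at most $\mathsf m$. The active set is recorded before the stage, and inactive machines emit a fixed symbol. We give such a stage two children.

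- **Left child.** Apply Lemma 2 to $Q^{\rm left}_{j,l}$ with $\varrho=2\theta\eta^{-4}<1$, $D=d$ and $q=2\mathsf e\eta^{-2}$. A machine is active if it was active in the parent and its coin succeeds. The budget is $(\Lambda\theta\mathsf m,\ \Lambda\mathsf e)$.
- **Right child.** Apply Lemma 2 to $Q^{\rm right}_{j,l}\wedge d^{10}$ with $\varrho=d^{11}$, $D=n_0$ and $q=2\mathsf e/\theta$. The active set is unchanged. By (3), the budget is $(\mathsf m,\ \Lambda\theta\mathsf e)$.

In both cases the product $\mathsf m\mathsf e$ is multiplied by at most $\Lambda^2\theta\le d^{-\delta/4}$.

To *close* a stage with budget $(d^2,\mathsf e)$, where $d^{-9}\le\mathsf e\le d^{1-\delta/2}$, append its descendants for $h$ generations. They are appended one at a time, each with a smaller time than all earlier stages. All values of $q$ stay in the range allowed by Lemma 2. The resulting tree has
$$\text{total energy}\le(2\Lambda)^{h+1}\mathsf e,\qquad \mathbb E\,\#\{\text{vectors listed by descendants}\}\le(2\Lambda)^{h+1}\mathsf e/\theta .\tag{7}$$
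Each leaf has $\mathsf m\mathsf e\le d^{3-h\delta/4}\le1/d$.

**Lemma 4.** Let $\mathcal T$ have non-increasing times and consist of at most $T$ such trees. Fix a link $l$, and let $w,b$ be random vectors in the unit ball. Suppose that $w$ is orthogonal to the vectors listed for $l$ by left children. Suppose that $b$ is a function of $(\mathbf A,\mathcal T)$ and is orthogonal to those listed for $l$ by right children. Then
$$\mathbb E|w^\top S_l(\mathcal T)b|\le CT\eta .$$

*Proof.* There are $O(T)$ stages, each with energy at most $d$. Within a stage, the scores of different machines are orthogonal in $L^2$.

Consider a stage that is not a leaf. By Markov's inequality, the cap at $d^{10}$ changes some $Q^{\rm right}_{j,l}$ with probability at most $d^{-8}$. By Cauchy–Schwarz, this event and the exceptional event of Lemma 3 contribute $O(d^{-3})$. Outside them, Lemma 3 and the two parts of Lemma 2 bound the expected contribution by $\eta+4\eta+2\eta$.

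The scores of a leaf vanish unless some machine is active, which has probability at most $\mathsf m$. By Cauchy–Schwarz, a leaf contributes at most $\sqrt{\mathsf m\mathsf e}\le d^{-1/2}\le\eta$. ∎

### A.4 Eliminating Rounds

For a transcript $\mathcal T$, define
$$\beta_l(\mathcal T)=\sup_W\mathbb E\|P_Wu_T\| .$$
The supremum is over random subspaces $W$ that are functions of $(\mathcal T,A_{l+1},\dots,A_T)$ and satisfy $\mathbb E\dim W\le2d^{1-\delta/4}$.

Let $\mathcal C_s$ consist of the first $s$ rounds, followed by the stages that close each of them. By (3) and (7), it has total energy at most $d^{1-3\delta/4}$, and it lists at most $d^{1-\delta/4}$ vectors in expectation.

**Lemma 5.** For $1\le s\le t$ and $h+1\le l\le T$,
$$\beta_l(\mathcal C_s)\le\beta_{l-h-1}(\mathcal C_{s-1})+CT^{-6}.$$

*Proof.* **Step 1: shrinking blocks.** Put $\mathcal O=\mathcal C_{s-1}$, and write $\mathcal C_s=(Z_{<s},\mathcal B_0)$. Generate $\mathcal B_0$ independently of the rest of $\mathcal O$, given the links, the paths and $Z_{<s}$.

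We construct further extensions $\mathcal B_1,\dots,\mathcal B_h$ of $\mathcal O$, such that $\mathcal B_i$ has total energy at most $q_i=d^{1-3\delta/4-i\delta/2}$.

Every law $k_j$ in these constructions depends on the transcript only through $Z_{<s}$ and the symbols and coins of machine $j$. Indeed, this holds for the first $s$ rounds, and the formula in Lemma 1 preserves it. Consequently
$$Q_{j,l}=\mathbb E\Big[\sum_{\text{stages of }\mathcal B_i}S_{j,l}^\top S_{j,l}\ \Big|\ \mathbf A,\xi,\mathcal O\Big]$$
is a function of $\mathcal O$ and of $X_j$ at the times used by $\mathcal B_i$.

Apply Lemma 2 to the transcript $\mathcal O$ and the matrices $Q_{j,l}\wedge d^{10}$, with $\varrho=d^{11}$, $D=n_0$ and $q=q_i$. Choose the time below all times in $\mathcal O$ and $\mathcal B_i$. The new stage has budget $(d^2,\Lambda\theta^2q_i)$. Close it, and call the resulting tree $\mathcal B_{i+1}$.

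By (3) and (7), this tree has energy at most $q_{i+1}$, and it lists at most $d^{1-\delta/4}$ vectors in expectation. Only $O(T)$ stages are used altogether, so all times stay above $1/4$. Finally, let $\mathcal B_{h+1}$ be empty.

It suffices to prove, for $0\le i\le h$ and every $l\ge1$, that
$$\beta_l(\mathcal O,\mathcal B_i)\le\beta_{l-1}(\mathcal O,\mathcal B_{i+1})+CT^{-6}.\tag{8}$$
Generate $\mathcal B_i$ and $\mathcal B_{i+1}$ independently given $(\mathbf A,\xi,\mathcal O)$, and put $\mathcal T=(\mathcal O,\mathcal B_{i+1},\mathcal B_i)$.

**Step 2: decomposition.** Let $V'$ be the span of the vectors listed for link $l$ by left children in $(\mathcal O,\mathcal B_{i+1})$. Let $V$ be the span of all other vectors listed there for link $l$. Put
$$A=A_l,\qquad \Pi=A_T\cdots A_{l+1},\qquad U=V+A^\top V',\qquad W_1=\Pi AU .$$
The subspace $W_1$ is admissible for the right side of (8).

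Let $W$ be admissible for the left side. Let $b$ be the unit vector in the direction of $P_U^\perp u_{l-1}$, or zero if that projection vanishes. Put
$$W_2=\Pi^\top(W+W_1),\qquad y=P_{W_2}Ab .$$
The projection $P_{W+W_1}-P_{W_1}$ annihilates $\Pi AP_Uu_{l-1}$. Therefore
$$\|P_Wu_T\|\le\|P_{W_1}u_T\|+\|\Pi\|\,\|u_{l-1}\|\,\|y\| .\tag{9}$$

**Step 3: integration by parts.** Fix a value of $\mathcal T$, the Brownian motions and all links other than $A$. Under the Gaussian prior of $A$, condition first on $P_{V'}A$, which determines $U$, and then on $AP_U$. This fixes $b$ and $W_2$, and the block $P_{V'}^\perp AP_U^\perp$ remains Gaussian.

Since $b\perp A^\top V'$, the vector $z=Ab$ has law $N(0,P_{V'}^\perp/d)$ whenever $b\ne0$. Define
$$w=\frac{P_{V'}^\perp y}{\sqrt{1+\|y\|^2}} .$$
Then $\|w\|\le1$, and the divergence of $w$ in $z$ is at most $\dim W_2$.

Multiply $\langle w,z\rangle$ by the likelihood of $\mathcal T$, and integrate by parts in $z$. Summing over the values of $\mathcal T$ and using (5) gives
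$$\mathbb E\frac{\|y\|^2}{\sqrt{1+\|y\|^2}}\le\frac{\mathbb E\dim W_2}d+\mathbb E|w^\top S_l(\mathcal O,\mathcal B_{i+1})b|+\mathbb E\|S_l(\mathcal B_i)b\| .\tag{10}$$
The integration is justified because the likelihood is smooth and bounded and the energy is finite.

**Step 4: the three terms.** The first term in (10) is at most $4d^{-\delta/4}\le\eta$. The vector $b$ is a function of $(\mathbf A,\mathcal O,\mathcal B_{i+1})$, so Lemma 4 bounds the second term by $CT\eta$.

For the third term, condition on $(\mathbf A,\xi,\mathcal O,\mathcal B_{i+1})$. Then $b$ is fixed, and the scores of $\mathcal B_i$ are martingale differences. Hence the conditional mean of $\|S_l(\mathcal B_i)b\|^2$ equals $b^\top\sum_jQ_{j,l}\,b$.

If $i<h$, Lemma 2(a) bounds the expectation of the capped form by $2\eta$. The cap matters with probability at most $d^{-8}$, and this event adds $O(d^{-3})$ to the third term. If $i=h$, the expectation of the uncapped form is at most $q_h\le\eta$. In both cases the third term is $O(\sqrt\eta)$.

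On $\mathcal E$ we have $\|y\|\le3$. Thus (10) gives $\mathbb E[\|y\|\mathbf 1_{\mathcal E}]\le C\eta^{1/4}=CT^{-8}$. On $\mathcal E$ we also have $\|\Pi\|\|u_{l-1}\|\le9T^2$. Since $\mathbb E[\|u_T\|\mathbf 1_{\mathcal E^c}]$ is negligible, (9) proves (8). ∎

*Proof of Proposition 1.* The transcript $\mathcal C_0$ is empty. For $l\ge1$, the vector $u_l$ is independent of the later links, and $\mathbb Eu_lu_l^\top=I/d$. Hence $\beta_l(\mathcal C_0)\le CTd^{-\delta/8}\le T^{-5}$. Applying Lemma 5 once for each round gives
$$\mathbb E|\langle\hat v,u_T\rangle|\le\beta_T(\mathcal C_t)\le T^{-5}+CtT^{-6}\le T^{-4}.\qquad∎$$

### A.5 Proofs of Main Results

**Proof of Theorem 3.**

*The distributions.* Draw $u_0$ uniformly from the unit sphere. Let $g=(g_0,\dots,g_T)$ and $\zeta$ be independent standard Gaussian vectors with blocks in $\mathbb R^d$. Define
$$(\mathcal Dg)_l=g_l-A_lg_{l-1}\quad(1\le l\le T),\qquad x=\mathcal Dg-\sigma\zeta,\qquad y=\langle u_0,g_0\rangle .$$
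The covariance of $x$ is $\Sigma=\mathcal D\mathcal D^\top+\sigma^2I$.

Work on $\mathcal E$, so that $\|\mathcal D\|\le4$. Solving the recursion with $g_0=0$ gives a right inverse of $\mathcal D$ whose blocks are products of links. Its norm is at most $3T^2$. Hence $\mathcal D\mathcal D^\top\succeq(9T^4)^{-1}I$, and $\Sigma$ satisfies the stated bounds.

*The regression function is correlated with $u_T$.* Put $f(x)=\mathbb E[y\mid x]$ and $v=-\mathbb E[f(x)g_T]$, with $\mathbf A$ and $u_0$ fixed. Bessel's inequality gives $\|v\|\le1$. Moreover,
$$\mathbb E[f(x)g]=\mathcal D^\top\Sigma^{-1}\mathcal D\,(u_0,0,\dots,0),\qquad \|\mathcal D^\top\Sigma^{-1}\mathcal D-P_{\ker\mathcal D}^\perp\|\le9T^4\sigma^2=9T^{-4}.$$
Let $M_0=I$, $M_l=A_l\cdots A_1$ and $\Gamma=\sum_{l=0}^TM_l^\top M_l$, so that $\Gamma\preceq10T^3I$. The kernel of $\mathcal D$ consists of the vectors $(M_lz)_{l=0}^T$. It follows that
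$$\|v-M_T\Gamma^{-1}u_0\|\le9T^{-4}.$$
Since $\mathbb E_{u_0}\|u_T\|^2\le2$, we obtain
$$\mathbb E_{u_0}\langle v,u_T\rangle\ge\frac1d\operatorname{Tr}(M_T\Gamma^{-1}M_T^\top)-13T^{-4}\ge\frac1{25T^3}.\tag{11}$$

*The reduction.* Suppose that a protocol has expected excess risk at most $10^{-4}T^{-6}$ for every $\mathbf A\in\mathcal E$ and every $u_0$. Make the vectors $g$ of all examples public, and let the columns of $G_{j,l}$ be the blocks $g_{l-1}$ of machine $j$. Each machine can then form its examples from $X_j(1)$ and run the protocol.

Clip the resulting $\hat f$ to $[-\log d,\log d]$. This increases the error negligibly.

Add one round, with $\lceil dT^8/n_0\rceil$ new machines that hold $n_0$ fresh examples each. Each sends its average of $-\hat f(x)g_T$, using $O(\log d)$ bits per coordinate. This costs $O(d^{1+\delta}T^8\log d)\le d^{2-\delta}$ bits. Let $\hat v$ be the overall average, projected onto the unit ball.

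By Bessel's inequality, the squared bias of the average is at most the excess risk of the clipped $\hat f$. Its variance is at most $T^{-8}\log^2d$. Hence, on $\mathcal E$,
$$\mathbb E\big[\|\hat v-v\|^2\mid\mathbf A,u_0\big]\le(10^{-4}+o(1))T^{-6}.$$
Together with (11), this gives $\mathbb E|\langle\hat v,u_T\rangle|\ge T^{-3}/50$.

On the other hand, all the bounds $\|G_{j,l}\|\le3\sqrt d$ hold outside a negligible event, and $(t+1)(h+1)<T$. Condition on $u_0$, the public vectors and the shared randomness. Proposition 1 then bounds the same expectation by $2T^{-4}$, a contradiction. ∎

**Proof of Theorem 2.**

*The feature map.* Take
$$\Omega=\{(a,i):a\ge1,\ 1\le i\le2^a\},\qquad p(a,i)=p_a=\frac{2^{-a}}{a(a+1)},$$
with $\mathcal X=[-1,1]^\Omega$ and $\psi(x,\omega)=x_\omega$.

For a block index $a$, put $\nu=p_a^{1/\gamma}$ and $\pi=\nu/p_a=\nu^{1-\gamma}$. Since $2r+\gamma\ge1$, we have $\nu^{2r}\le\pi\le1$.

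Suppose that the inputs vanish outside block $a$ and satisfy $\mathbb Exx^\top\preceq\pi I$. The nonzero eigenvalues of $L$ are those of $C_a=p_a\mathbb Exx^\top\preceq\nu I$, and
$$\mathcal N_\infty(s)=p_a^{-1}\max_i\,[C_a(C_a+s)^{-1}]_{ii}\le\nu^{-\gamma}\min(1,\nu/s)\le s^{-\gamma}.$$
Thus Assumption 2 holds for every such design.

*The centralized term.* Give probability $\pi2^{-a}$ to each row of a $2^a\times2^a$ Hadamard matrix, and put the remaining mass at $(x,y)=(0,0)$. On each row, let $y\in\{\pm1\}$ have mean $\pm\varsigma$, where $\pi\varsigma^2=\nu^{2r}/4$.

All nonzero eigenvalues of $L$ equal $\nu$, so every choice of signs satisfies the assumptions. Changing one sign gives Kullback–Leibler divergence $O(N\nu^{2r+\gamma}a^2)$. Unlabeled data carry no information about the signs. With $\nu\asymp(N\log^3N)^{-1/(2r+\gamma)}$, Assouad's lemma gives $\mathcal R\gtrsim\nu^{2r}$. This proves the theorem when $\mu=\lambda$.

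*Parameters for the distributed term.* Now let $\mu>\lambda\ge1/N$, and assume $\varepsilon<1$. Choose the smallest $a$ with $\nu\le\mu N^{-\varepsilon/4}$, so that $\nu\asymp\mu N^{-\varepsilon/4}$.

Put $\delta=\gamma\varepsilon/16$ and $c_1=\min(c_0,\delta/100)$. Let $d$ be the largest integer with $dT\le2^a$, where $T=\lfloor d^{c_1}\rfloor$. For large $N$,
$$N^\delta\le d\le N^2,\qquad p_a^{-1}\le d^{1+2c_1}.$$
Since $n^*\le1/\mu$ and $mB\le\mu^{-2\gamma}$,
$$n^*\pi\le d^{1+2c_1-2\delta},\qquad mB\le d^{2+4c_1-4\delta}.\tag{12}$$
Take $c=\delta c_1/2$. Then $t\le N^c$ implies both communication conditions of Theorem 3.

*Embedding the Gaussian problem.* Put
$$\ell=\log N,\qquad \nu_-=\frac{\nu}{18\ell^2T^4},\qquad \pi\varsigma^2=\frac{\nu_-^{2r}}{4\ell^2}.$$
Given a Gaussian distribution from Theorem 3, with regression function $f$, define $\rho$ as follows. With probability $\pi$, draw $(x,y)$ from it. If $\|x\|_\infty\le\ell$ and $|f(x)|\le\ell$, output $(x/\ell,\varsigma y)$, with the input placed in block $a$. In every other case, output $(0,0)$.

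The truncation has negligible probability. So the design satisfies $\mathbb Exx^\top\preceq\pi I$, and all nonzero eigenvalues of $L$ are at least $\nu_-$.

The function $f_\rho(x)=\varsigma f(\ell x)$ is linear, and $\|f_\rho\|_\rho^2\le\pi\varsigma^2\le\nu_-^{2r}$. This proves Assumption 3. Conditionally on the input, the label is Gaussian with mean at most $1/2$ in absolute value and standard deviation at most $1/(2\ell)$. This proves Assumption 1.

By (12), $\lfloor d^{1-\delta}\rfloor$ Gaussian examples per machine suffice to simulate all the data from $\rho$, outside a negligible event. The simulation simply omits the test on $f(x)$. Multiply the output of a protocol for $\rho$ by $1/\varsigma$, evaluate it at $x/\ell$, and clip it at $\ell$.

A protocol with worst-case risk $R$ thus gives Gaussian excess risk at most $R/(\pi\varsigma^2)$, plus a negligible term. Theorem 3 yields
$$\mathcal R\gtrsim\pi\varsigma^2T^{-6}\gtrsim\mu^{2r}N^{-\varepsilon/2}T^{-14}\ell^{-6}.$$
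Since $T^{14}\le N^{\varepsilon/4}$, the theorem follows. ∎

**Proof of Theorem 1.**

*The estimator.* Put $s=\mu\log^4N$ and $M=\lceil\mu^{-\gamma}\log^2N\rceil$, and draw the features using shared randomness. Let $C_M=\mathbb E\phi_M\phi_M^\top$, and let $\hat C$ be its empirical version on the $N$ labeled inputs.

Write $F\approx F'$ for $\frac12F'\preceq F\preceq\frac32F'$. By (P2), with probability $1-O(N^{-2})$,
$$L_M+s\approx L+s,\qquad \hat C+s\approx C_M+s .$$
Let $w_s$ be the population ridge solution, and put $f_s=\langle w_s,\phi_M\rangle$. Since $r\le1/2$,
$$\|f_s-f_\rho\|_\rho^2+s\|w_s\|^2=s\langle f_\rho,(L_M+s)^{-1}f_\rho\rangle_\rho\le2s^{2r}.$$

The pooled ridge solution $\hat w$ satisfies $(\hat C+s)(\hat w-w_s)=e$, where
$$e=\frac1N\sum_i(y_i-f_s(x_i))\phi_M(x_i)-sw_s .$$
The vector $e$ has mean zero, and
$$\mathbb E\|(C_M+s)^{-1/2}e\|^2\le\frac{M+s^{-1}\|f_s-f_\rho\|_\rho^2}N .$$
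After clipping predictions to $[-1,1]$, the risk is therefore $O(s^{2r}+M/N)\le\mu^{2r}\log^CN$.

*The preconditioner.* If $n^*\ge1/\mu$, machine 1 uses the empirical covariance of its own inputs. By (P2), this gives a matrix $F\approx C_M+s$.

Otherwise $mB\ge\mu^{-2\gamma}$. Machine $j$ sends $k=\lceil M\log^3N/m\rceil$ independent vectors $z\sim N(0,\hat C_j)$, where $\hat C_j$ is the empirical covariance of its labeled inputs. The server sets
$$F=s+\frac1{mk}\sum zz^\top .$$
By the scalar Bernstein inequality and Gaussian tail bounds, with probability $1-O(N^{-10})$ all these vectors satisfy
$$\|(\hat C+s)^{-1/2}z\|^2\le C\log N\Big(M+\frac{\log N}{ns}\Big)\le\frac{C'mk}{\log^2N}.$$
Truncating at this level and applying (P2) shows that $F$ is within constant factors of $\hat C+s$.

*The iteration.* In both cases, gradient descent on the pooled ridge objective, preconditioned by $F$, contracts by a constant factor per step. In the first case, machine 1 applies $F^{-1}$ and sends the result. After $O(\log N)$ steps, the iterate is within $N^{-2}$ of $\hat w$.

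With probability $1-O(N^{-2})$, all numbers sent are polynomially bounded, so $O(\log N)$ bits per number suffice. Each machine sends $(M+M^2/m)\log^{O(1)}N$ bits in the second case and $M\log^{O(1)}N$ bits in the first. Both amounts are at most $B\log^{O(1)}N$, so they fit in $\log^CN$ rounds. ∎

### A.6 Probabilistic Inequalities

**(P1) Matrix Bernstein inequality [22].** Let $Y_i$ be independent centered $d\times d$ matrices with $\|Y_i\|\le a$. Suppose that $\|\sum\mathbb EY_iY_i^\top\|$ and $\|\sum\mathbb EY_i^\top Y_i\|$ are at most $v$. Then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>s\Big)\le2d\exp\Big(-\frac{s^2}{2v+2as/3}\Big).$$

**(P2) Relative form [22, 23].** Let $Y_i$ be independent positive operators, and put $\bar Y=\sum\mathbb EY_i$. Suppose that, for some $s>0$ and $D\ge1$,
$$\|(\bar Y+s)^{-1/2}Y_i(\bar Y+s)^{-1/2}\|\le a,\qquad \operatorname{Tr}\big(\bar Y(\bar Y+s)^{-1}\big)\le D .$$
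Then, with probability at least $1-CDe^{-1/(Ca)}$ for an absolute constant $C$,
$$\tfrac12(\bar Y+s)\preceq\sum Y_i+s\preceq\tfrac32(\bar Y+s).$$

**(P3) Gaussian matrices [24].** If $A$ is a $d\times d$ matrix with independent $N(0,1/d)$ entries and $M$ is fixed, then
$$\mathbb E\|AM\|\le\|M\|+\|M\|_F/\sqrt d,\qquad \mathbb E\|AM\|_F^2=\|M\|_F^2 .$$
Each of the two norms deviates from its mean by more than $s\|M\|$ with probability at most $2e^{-ds^2/2}$.
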